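# A Simple Proof of Asymptotic Normality for Homogeneity Tests of High-dimensional Mean Vectors and Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guo, Song and Cui (2024) showed that two weighted statistics for comparing high-dimensional mean vectors and covariance matrices are asymptotically normal. We derive both theorems from one short argument under their conditions: a fixed number of groups with nonvanishing probabilities, i.i.d. innovations from a fixed law with a finite fourth moment, a trace condition and, for the means, local alternatives. The dimension may diverge at any rate. We replace the observations, or their outer products, by Gaussian vectors one at a time. Symmetry within groups and an elementary uniform integrability lemma control the error, so neither a martingale central limit theorem nor a moment of order above four is needed.

*Key words and phrases:* High-dimension, Homogeneity, K-sample problem, Lindeberg replacement, Uniform integrability.

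## 1. Introduction

Tests that compare several populations through sums of squares remain usable when the dimension $p$ exceeds the sample size $n$. Their critical values and power functions rest on normal limits that are easy to state but laborious to prove, especially for covariance matrices. This study gives a short proof of the two main results of Guo et al. (2024), their Theorems 2.1 and 3.1, which concern $R$ groups of random sizes.

For mean vectors and $R=2$, normal limits were obtained by Bai and Saranadasa (1996) and Chen and Qin (2010) from the martingale central limit theorem. Hu et al. (2017) treat $R>2$. A second approach compares the statistic with its Gaussian counterpart, in the tradition of Lindeberg (1922), Rotar (1979) and Chatterjee (2006). Xu et al. (2014) and Wang and Xu (2022) make this comparison for quadratic statistics. Huang et al. (2023) and Wang (2026b) also retain a linear term.

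For covariance matrices, Li and Chen (2012) treat $R=2$, and Zhang et al. (2018) treat $R>2$. The martingale proof of Li and Chen must show that a sum of conditional variances concentrates, and must bound the fourth moments of the increments. It assumes eighth moments, although it does not need fully independent innovations. Xu et al. (2014) and Zhang et al. (2022) regard a covariance test as a mean test for outer products. The work closest to ours is Wang (2026a), which combines this device with Gaussian comparison for the complete Li–Chen statistic. Its limit results cover the null hypothesis and alternatives with a negligible linear term. They require a fourth-moment bound for the outer products, verified for innovations with bounded eighth moments and kurtosis bounded away from one.

We take Gaussian replacement and the use of outer products from this literature. The simplification is in the control of the replacement error. The contribution of one observation is a polynomial of degree at most four in independent variables, and the normalized squares of all such polynomials that can occur are uniformly integrable, whatever their coefficients. This has three consequences. (1) No higher moment of the statistic or of its increments is computed, and no martingale variance process is analyzed. (2) Four moments suffice, without truncating the data or excluding kurtosis one. (3) One limit theorem covers both tests, whether the quadratic or the linear part of the statistic dominates. Our comparison is with the arguments just described. The proofs of Guo et al. (2024) are in a supplement that we have not seen, and we use none of their results.

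Section 2 states the common limit theorem and the result for mean vectors. Section 3 treats covariance matrices, and Section 4 concludes. Complete proofs follow in Section 5.

## 2. Asymptotic Normality for Mean Vectors

Let $(\mathbf X_i,Y_i)$, for $i=1,\dots,n$, be i.i.d., with $\mathbf X_i\in\mathbb R^p$ and $Y_i\in\{1,\dots,R\}$. Group $r$ has probability $p_r$, mean $\boldsymbol\mu_r$, covariance matrix $\boldsymbol\Sigma_r$ and size $N_r=\sum_iI(Y_i=r)$. These may all depend on $n$. Put
$$
\boldsymbol\Sigma=\sum_rp_r\boldsymbol\Sigma_r,\qquad \tau=\operatorname{tr}(\boldsymbol\Sigma^2)>0,\qquad \hat p_r=\frac{N_r-1}{n-1}.
$$
A starred sum runs over distinct indices, and limits are taken as $n\to\infty$. The conditions are those of Guo et al. (2024).

**Condition 1.** The number $R\ge2$ is fixed, and $c_1/R\le p_r\le c_2/R$ for all $r$, with positive constants $c_1,c_2$.

**Condition 2.** We have $\mathbf X_i=\boldsymbol\mu_{Y_i}+\boldsymbol\Gamma_{Y_i}\mathbf Z_i$ for $p\times p$ matrices $\boldsymbol\Gamma_r$. The vector $\mathbf Z_i$ is independent of $Y_i$, and its coordinates are independent copies of a variable $Z$ with $EZ=0$, $EZ^2=1$ and $EZ^4=3+\Delta<\infty$.

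**Condition 3.** We have $p\to\infty$, and $\operatorname{tr}(\boldsymbol\Sigma_r\boldsymbol\Sigma_s\boldsymbol\Sigma_k\boldsymbol\Sigma_t)=o(\tau^2)$ for all $r,s,k,t$.

**Condition 4.** For all $r,s,k$, $(\boldsymbol\mu_r-\boldsymbol\mu_s)^{\rm T}\boldsymbol\Sigma_k(\boldsymbol\mu_r-\boldsymbol\mu_s)=o(\tau/n)$.

The law of $Z$ does not depend on $n$; see Remark 1. The statistics below may be defined arbitrarily when some $N_r<4$, an event whose probability tends to zero.

Since $\sum_rp_r^2\operatorname{tr}(\boldsymbol\Sigma_r^2)\le\tau\le\sum_rp_r\operatorname{tr}(\boldsymbol\Sigma_r^2)$ and $\|\boldsymbol\Sigma_r\|_{\rm op}^4\le\operatorname{tr}(\boldsymbol\Sigma_r^4)$, Conditions 1 and 3 give
$$
\sum_r\operatorname{tr}(\boldsymbol\Sigma_r^2)\asymp\tau,\qquad \|\boldsymbol\Sigma_r\|_{\rm op}^2=o(\tau). \tag{2.1}
$$

### 2.1 Decomposing the statistic for mean vectors

For vectors $\mathbf V_1,\dots,\mathbf V_n$ in a Euclidean space, define
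$$
M(\mathbf V)=\sum_{(i,j)}^*w_{ij}\langle\mathbf V_i,\mathbf V_j\rangle,\qquad w_{ij}=\frac{I(Y_i=Y_j)}{\hat p_{Y_i}}-1 .
$$
The statistic for testing $H_{10}:\boldsymbol\mu_1=\dots=\boldsymbol\mu_R$ is $M_{n,p}=M(\mathbf X)$.

**Definition 1.** The $\mathbf V_i$ are *quadratic features* if $\mathbf V_i=h_{Y_i}(\mathbf Z_i)$, where each coordinate of each map $h_r$ is a polynomial of degree at most two. The maps and the dimension of their common target space may depend on $n$.

For such features, let $\boldsymbol\theta_r$ and $\mathbf C_r$ be the mean and covariance operator in group $r$, and put
$$
\mathbf U_i=\mathbf V_i-\boldsymbol\theta_{Y_i},\qquad q_r(\mathbf a)=\langle\mathbf a,\mathbf C_r\mathbf a\rangle,\qquad \boldsymbol\theta=\sum_rp_r\boldsymbol\theta_r,\qquad \bar{\boldsymbol\theta}=\sum_r\frac{N_r}n\boldsymbol\theta_r .
$$
The weights satisfy $\sum_{j\ne i}w_{ij}\boldsymbol\theta_{Y_j}=n(\boldsymbol\theta_{Y_i}-\bar{\boldsymbol\theta})$. Expanding $M(\mathbf V)$ therefore gives
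$$
S:=M(\mathbf V)-\sum_{r>s}N_rN_s\|\boldsymbol\theta_r-\boldsymbol\theta_s\|^2
=2\sum_{i<j}w_{ij}\langle\mathbf U_i,\mathbf U_j\rangle+2n\sum_i\langle\boldsymbol\theta_{Y_i}-\bar{\boldsymbol\theta},\mathbf U_i\rangle. \tag{2.2}
$$
Given the labels, the terms on the right are centered and mutually orthogonal.

### 2.2 Main results for mean vectors

Let $\mathcal P_d$ be the family of all random variables $f(x_1,\dots,x_m)$ of the following kind. The number $m$ is arbitrary, the $x_k$ are independent, each has the law of $Z$ or $\mathcal N(0,1)$, and $f$ is a polynomial of total degree at most $d$ and of degree at most two in each variable.

**Lemma 2.1.** *Let $Z$ be as in Condition 2. For each $d$, the family $\{F^2:F\in\mathcal P_d,\ EF^2\le1\}$ is uniformly integrable.*

The proof is an induction on $d$ that uses the truncation of martingale differences found in Billingsley (1968, Section 23). For multilinear polynomials, replacement under uniformly integrable squares appears in Rotar (1979) and Caravenna et al. (2017). Lemma 2.1 leads to the limit theorem behind both tests.

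**Lemma 2.2.** *Assume Conditions 1 and 2. Let the $\mathbf V_i$ be quadratic features with $\kappa=\sum_r\operatorname{tr}(\mathbf C_r^2)>0$, and suppose that*
$$
\|\mathbf C_r\|_{\rm op}^2=o(\kappa),\qquad q_r(\boldsymbol\theta_s-\boldsymbol\theta_t)=o(\kappa)\qquad\text{for all }r,s,t. \tag{2.3}
$$
*Then $S/\sqrt{v_n}\xrightarrow{d}\mathcal N(0,1)$, where*
$$
v_n=2n^2\Big\{\sum_r(1-p_r)^2\operatorname{tr}(\mathbf C_r^2)+\sum_{(r,s)}^*p_rp_s\operatorname{tr}(\mathbf C_r\mathbf C_s)\Big\}+4n^3\sum_rp_r\,q_r(\boldsymbol\theta_r-\boldsymbol\theta).
$$

Every term of $v_n$ is nonnegative, and $1-p_r\ge c_1/R$, so
$$
n^2\kappa=O(v_n). \tag{2.4}
$$
The choice $\mathbf V_i=\mathbf X_i$ gives the first theorem.

**Theorem 2.1** (Guo et al., 2024). *If Conditions 1–3 hold, together with $H_{10}$ or Condition 4, then*
$$
\frac{M_{n,p}-\sum_{r>s}N_rN_s\|\boldsymbol\mu_r-\boldsymbol\mu_s\|^2}{\sqrt{d_{n,p}}}\xrightarrow{d}\mathcal N(0,1),
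$$
*where $d_{n,p}=2n(n-1)\{\sum_r(1-p_r)^2\operatorname{tr}(\boldsymbol\Sigma_r^2)+\sum_{(r,s)}^*p_rp_s\operatorname{tr}(\boldsymbol\Sigma_r\boldsymbol\Sigma_s)\}$.*

## 3. Asymptotic Normality for Covariance Matrices

The statistic for testing $H_{20}:\boldsymbol\Sigma_1=\dots=\boldsymbol\Sigma_R$ is
$$
T_{n,p}=\frac14\sum_{(i,j,k,l)}^*\hat f_{ijkl}\{(\mathbf X_i-\mathbf X_j)^{\rm T}(\mathbf X_k-\mathbf X_l)\}^2,
$$
where
$$
\hat f_{ijkl}=\begin{cases}
\dfrac{(1-\hat p_r)(n-1)^3}{(N_r-1)(N_r-2)(N_r-3)},&Y_i=Y_j=Y_k=Y_l=r,\\[2mm]
-1/(\hat p_r\hat p_s),&Y_i=Y_j=r\ne s=Y_k=Y_l,\\[1mm]
0,&\text{otherwise.}
\end{cases}
$$

### 3.1 Reducing covariance matrices to mean vectors

Let $\boldsymbol\xi_i=\boldsymbol\Gamma_{Y_i}\mathbf Z_i$ and $\mathbf V_i=\boldsymbol\xi_i\boldsymbol\xi_i^{\rm T}$. These are quadratic features in the space of symmetric matrices, with $\langle\mathbf A,\mathbf B\rangle=\operatorname{tr}(\mathbf A\mathbf B)$ and $\boldsymbol\theta_r=\boldsymbol\Sigma_r$.

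For symmetric $\mathbf A$, put $\mathbf B=\boldsymbol\Gamma_r^{\rm T}\mathbf A\boldsymbol\Gamma_r$. When $Y_i=r$,
$$
\langle\mathbf A,\mathbf U_i\rangle=\sum_aB_{aa}(Z_{ia}^2-1)+2\sum_{a<b}B_{ab}Z_{ia}Z_{ib}.
$$
These terms are orthogonal. With $\circ$ denoting the entrywise product, it follows that
$$
q_r(\mathbf A)=2\operatorname{tr}\{(\boldsymbol\Sigma_r\mathbf A)^2\}+\Delta\operatorname{tr}(\mathbf B\circ\mathbf B)\le(2+|\Delta|)\operatorname{tr}\{(\boldsymbol\Sigma_r\mathbf A)^2\}. \tag{3.1}
$$

**Lemma 3.1.** *Under Conditions 1–3, the features $\mathbf V_i=\boldsymbol\xi_i\boldsymbol\xi_i^{\rm T}$ satisfy the following for all $r,s,t$:*

*(a) $\|\mathbf C_r\|_{\rm op}=o(\tau)$, and both $q_r(\boldsymbol\Sigma_s)$ and $q_r(\boldsymbol\Sigma_s-\boldsymbol\Sigma_t)$ are $o(\tau^2)$;*

*(b) $\operatorname{tr}(\mathbf C_r\mathbf C_s)=2\operatorname{tr}^2(\boldsymbol\Sigma_r\boldsymbol\Sigma_s)+o(\tau^2)$;*

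*(c) $T_{n,p}=(n-1)^2M(\mathbf V)+o_P(n^3\tau)$.*

### 3.2 Main results for covariance matrices

Lemmas 2.2 and 3.1 give the second theorem, which needs no local-alternative condition.

**Theorem 3.1** (Guo et al., 2024). *Under Conditions 1–3,*
$$
\frac{T_{n,p}-(n-1)^2\sum_{r>s}N_rN_s\operatorname{tr}\{(\boldsymbol\Sigma_r-\boldsymbol\Sigma_s)^2\}}{\sqrt{\delta_{n,p}}}\xrightarrow{d}\mathcal N(0,1),
$$
*where*
$$
\begin{aligned}
\delta_{n,p}={}&4n^6\Big\{\sum_r(1-p_r)^2\operatorname{tr}^2(\boldsymbol\Sigma_r^2)+\sum_{(r,s)}^*p_rp_s\operatorname{tr}^2(\boldsymbol\Sigma_r\boldsymbol\Sigma_s)\Big\}+8n^7\sum_rp_r\operatorname{tr}\{(\boldsymbol\Sigma_r^2-\boldsymbol\Sigma_r\boldsymbol\Sigma)^2\}\\
&+4\Delta n^7\sum_rp_r\operatorname{tr}\{\boldsymbol\Gamma_r^{\rm T}(\boldsymbol\Sigma_r-\boldsymbol\Sigma)\boldsymbol\Gamma_r\circ\boldsymbol\Gamma_r^{\rm T}(\boldsymbol\Sigma_r-\boldsymbol\Sigma)\boldsymbol\Gamma_r\}.
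\end{aligned}
$$

**Remark 1.** One might read Condition 2 as allowing the law of $Z$ to vary with $n$ while $\Delta$ stays fixed. Section S6 shows that our proof of Theorem 2.1 covers that reading, and that Theorem 3.1 is false under it.

## 4. Conclusion

Under the conditions of Guo et al. (2024), both normal limits follow from Lemma 2.2, and the passage to covariance matrices requires only variance calculations. The argument has limitations. It uses the independence of the innovation coordinates, so it does not cover the moment-factorization models of Chen and Qin (2010) and Li and Chen (2012). It also keeps $R$ fixed, and we have not derived a rate of convergence.

## 5. Supplementary Material

Besides elementary facts on weak convergence, we use the Azuma–Hoeffding inequality (Azuma, 1967): martingale differences with $|D_k|\le b_k$, for constants $b_k$, satisfy
$$
P\Big(\Big|\sum_kD_k\Big|>t\Big)\le2\exp\Big\{-t^2\Big/\Big(2\sum_kb_k^2\Big)\Big\},\qquad t>0.
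$$

### S1. Proof of Lemma 2.1

The case $d=0$ is trivial. Assume the result for $d-1$, and let $F\in\mathcal P_d$ with $EF^2\le1$. Write $E_k$ for expectation given $x_1,\dots,x_k$, and put $D_k=E_kF-E_{k-1}F$ and $s_k^2=ED_k^2$. Then $F=EF+\sum_kD_k$ and $\sum_ks_k^2\le1$.

The variable $y_k=x_k^2-1-x_kEx_k^3$ is orthogonal to $1$ and $x_k$. The polynomial $E_kF\in\mathcal P_d$ is at most quadratic in $x_k$, so
$$
D_k=A_kx_k+B_ky_k,
$$
where $A_k,B_k\in\mathcal P_{d-1}$ depend only on $x_1,\dots,x_{k-1}$. Hence $s_k^2=EA_k^2+EB_k^2\,Ey_k^2$ and, with $0/0=0$,
$$
\frac{D_k^2}{s_k^2}\le2\,\frac{A_k^2}{EA_k^2}\,x_k^2+2\,\frac{B_k^2}{EB_k^2}\,\frac{y_k^2}{Ey_k^2}.
$$
Each of the four factors ranges over a uniformly integrable family, by induction and because $x_k$ has only two possible laws. Products of independent nonnegative factors inherit this property, since $ab\,I(ab>L^2)\le ab\,I(a>L)+ab\,I(b>L)$. Thus, for each $\varepsilon>0$, there is a $K$, independent of $F$ and $k$, such that
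$$
E\{D_k^2I(|D_k|>Ks_k)\}\le\varepsilon s_k^2 .
$$

Set $D_k'=D_kI(|D_k|\le Ks_k)$ and $F'=EF+\sum_k(D_k'-E_{k-1}D_k')$. Orthogonality of martingale differences and the Azuma–Hoeffding inequality give
$$
E(F-F')^2\le\varepsilon,\qquad P(|F'|>1+t)\le2e^{-t^2/(8K^2)}.
$$
Therefore $E(F^2-L)_+\le E(2F'^2-L)_++2\varepsilon$, and the first term on the right tends to zero as $L\to\infty$, uniformly in $F$. Since $\varepsilon$ is arbitrary, the family is uniformly integrable. ∎

### S2. Proof of Lemma 2.2

*Step 1: fixing the labels.* By orthogonality in (2.2), the variance of $S$ given the labels is
$$
\sigma_n^2=2\sum_r\frac{N_r(n-N_r)^2}{N_r-1}\operatorname{tr}(\mathbf C_r^2)+2\sum_{(r,s)}^*N_rN_s\operatorname{tr}(\mathbf C_r\mathbf C_s)+4n^2\sum_rN_r\,q_r(\boldsymbol\theta_r-\bar{\boldsymbol\theta}).
$$
All terms are nonnegative, and $N_r/n-p_r=O_P(n^{-1/2})$. Hence $\sigma_n^2=\{1+o_P(1)\}\bar v_n$, where $\bar v_n$ is $v_n$ with $\bar{\boldsymbol\theta}$ in place of $\boldsymbol\theta$. Moreover, $\bar{\boldsymbol\theta}-\boldsymbol\theta=\sum_s(N_s/n-p_s)(\boldsymbol\theta_s-\boldsymbol\theta_1)$. As $\sqrt{q_r}$ is a seminorm, the triangle inequality, (2.3) and (2.4) give
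$$
(\sqrt{\bar v_n}-\sqrt{v_n})^2\le4n^3\sum_rp_r\,q_r(\bar{\boldsymbol\theta}-\boldsymbol\theta)=o_P(n^2\kappa)=o_P(v_n).
$$
Consequently, for some $\varepsilon_n\to0$, with probability tending to one the labels satisfy
$$
|\sigma_n^2/v_n-1|+\max_r|N_r/n-p_r|\le\varepsilon_n .
$$
It suffices to prove $S/\sigma_n\xrightarrow{d}\mathcal N(0,1)$ along every deterministic sequence of such label vectors. The convergence is then uniform over them and can be averaged. Fix such a sequence. Along it, the $w_{ij}$ are bounded and $\min_rN_r\to\infty$.

*Step 2: replacing the features.* Divide (2.2) by $\sigma_n$, and let $\rho_i$ be the total variance of the terms that contain $\mathbf U_i$. A term contains at most two of the vectors, so $\sum_i\rho_i\le2$. By symmetry, $\rho_i$ is constant within each group. Hence
$$
\rho_i\le2/\min_rN_r .
$$

Let $\mathbf G_i=\mathbf C_{Y_i}^{1/2}\mathbf g_i$, where the $\mathbf g_i$ are standard Gaussian vectors, independent of each other and of the data. In $S/\sigma_n$, replace $\mathbf U_i$ by $\mathbf G_i$ for $i=1,\dots,n$ in turn, and call the final result $Q$. Because (2.2) is affine in each $\mathbf U_i$, the $i$th replacement changes
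$$
H_i+\langle\mathbf L_i,\mathbf U_i\rangle\qquad\text{into}\qquad H_i+\langle\mathbf L_i,\mathbf G_i\rangle,
$$
where $(H_i,\mathbf L_i)$ is independent of $(\mathbf U_i,\mathbf G_i)$. Replacement preserves the orthogonality and the variances of the terms, so both inner products have second moment $\rho_i$. Both belong to $\mathcal P_4$, as polynomials in the coordinates of the $\mathbf Z_j$ and $\mathbf g_j$.

Let $\varphi$ be bounded, with three bounded continuous derivatives. Expand it to second order about $H_i$, before and after the replacement. The two Taylor polynomials have the same expectation, because $\mathbf U_i$ and $\mathbf G_i$ have the same mean and covariance. For an increment $x$, the remainder is at most $c\min(x^2,|x|^3)$ in absolute value, where $c$ depends only on $\varphi$. Splitting according to whether $|x|\le K\sqrt{\rho_i}$, and summing over $i$, we obtain
$$
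|E\varphi(S/\sigma_n)-E\varphi(Q)|\le2c\sum_i\rho_i\{K\sqrt{\rho_i}+\eta(K)\}\le4c\Big\{K\sqrt{2/\min_rN_r}+\eta(K)\Big\},
$$
where $\eta(K)=\sup\{E[F^2I(|F|>K)]:F\in\mathcal P_4,\ EF^2\le1\}$. Let $n\to\infty$ and then $K\to\infty$. By Lemma 2.1, the left side tends to zero.

*Step 3: the Gaussian case.* Stack the $\mathbf g_i$ into one vector $\mathbf g$. Let $\mathbf W=(w_{ij})$, with zero diagonal, and let $\mathbf C=\operatorname{diag}(\mathbf C_{Y_1},\dots,\mathbf C_{Y_n})$. Then
$$
Q=\mathbf g^{\rm T}\boldsymbol\Lambda\mathbf g+\mathbf b^{\rm T}\mathbf g,\qquad \boldsymbol\Lambda=\sigma_n^{-1}\mathbf C^{1/2}(\mathbf W\otimes\mathbf I)\mathbf C^{1/2},
$$
for a deterministic vector $\mathbf b$. The symmetric matrix $\boldsymbol\Lambda$ has trace zero. Since $\|\mathbf W\|_{\rm op}=O(n)$, (2.3) and (2.4) give $\|\boldsymbol\Lambda\|_{\rm op}\to0$.

In an eigenbasis of $\boldsymbol\Lambda$, we have $Q=\sum_k\{\lambda_k(\zeta_k^2-1)+\beta_k\zeta_k\}$, with independent standard normal $\zeta_k$ and $\sum_k(2\lambda_k^2+\beta_k^2)=\operatorname{var}(Q)=1$. For fixed real $t$ and large $n$,
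$$
\log Ee^{tQ}=\sum_k\Big\{-t\lambda_k-\frac12\log(1-2t\lambda_k)+\frac{t^2\beta_k^2}{2(1-2t\lambda_k)}\Big\}=\frac{t^2}2\{1+O(\|\boldsymbol\Lambda\|_{\rm op})\}.
$$
Thus $Q\xrightarrow{d}\mathcal N(0,1)$, and Step 2 gives the same limit for $S/\sigma_n$. ∎

### S3. Proof of Theorem 2.1

Since $H_{10}$ implies Condition 4, we may assume the latter. Take $\mathbf V_i=\mathbf X_i$, so that $\boldsymbol\theta_r=\boldsymbol\mu_r$ and $\mathbf C_r=\boldsymbol\Sigma_r$. By (2.1) and Condition 4, $\kappa\asymp\tau$ and (2.3) holds. Condition 4 and the convexity of $q_r$ also show that the last term of $v_n$ is $o(n^2\tau)$. Hence $v_n/d_{n,p}\to1$ by (2.4), and Lemma 2.2 gives the result. ∎

### S4. Proof of Lemma 3.1

(a) By (3.1) and (2.1), $\|\mathbf C_r\|_{\rm op}\le(2+|\Delta|)\|\boldsymbol\Sigma_r\|_{\rm op}^2=o(\tau)$. The other claims follow because $\operatorname{tr}(\boldsymbol\Sigma_s^2)=O(\tau)$ for every $s$.

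(b) Let $\boldsymbol\xi=\boldsymbol\Gamma_s\mathbf Z_1$, and let $\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_p$ be the columns of $\boldsymbol\Gamma_r$. By (3.1),
$$
\operatorname{tr}(\mathbf C_r\mathbf C_s)=Eq_r(\boldsymbol\xi\boldsymbol\xi^{\rm T})-q_r(\boldsymbol\Sigma_s)=2E(\boldsymbol\xi^{\rm T}\boldsymbol\Sigma_r\boldsymbol\xi)^2+\Delta\sum_aE(\boldsymbol\gamma_a^{\rm T}\boldsymbol\xi)^4-q_r(\boldsymbol\Sigma_s).
$$
By (a), the last term is $o(\tau^2)$, and
$$
E(\boldsymbol\xi^{\rm T}\boldsymbol\Sigma_r\boldsymbol\xi)^2=\operatorname{tr}^2(\boldsymbol\Sigma_r\boldsymbol\Sigma_s)+q_s(\boldsymbol\Sigma_r)=\operatorname{tr}^2(\boldsymbol\Sigma_r\boldsymbol\Sigma_s)+o(\tau^2). \tag{S.1}
$$
For the middle term, apply (3.1) to $q_s(\boldsymbol\gamma_a\boldsymbol\gamma_a^{\rm T})=\operatorname{var}\{(\boldsymbol\gamma_a^{\rm T}\boldsymbol\xi)^2\}$. The numbers $\boldsymbol\gamma_a^{\rm T}\boldsymbol\Sigma_s\boldsymbol\gamma_a$ are the diagonal entries of $\boldsymbol\Gamma_r^{\rm T}\boldsymbol\Sigma_s\boldsymbol\Gamma_r$, so
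$$
\sum_aE(\boldsymbol\gamma_a^{\rm T}\boldsymbol\xi)^4\le(3+|\Delta|)\sum_a(\boldsymbol\gamma_a^{\rm T}\boldsymbol\Sigma_s\boldsymbol\gamma_a)^2\le(3+|\Delta|)\operatorname{tr}\{(\boldsymbol\Sigma_r\boldsymbol\Sigma_s)^2\}=o(\tau^2).
$$

(c) Condition on labels with $N_r\ge np_r/2$ for all $r$. This event has probability tending to one, and on it the $\hat f_{ijkl}$ are uniformly bounded for large $n$.

The weight $\hat f_{ijkl}$ vanishes unless $Y_i=Y_j$ and $Y_k=Y_l$, so we may replace each $\mathbf X_i$ by $\boldsymbol\xi_i$ in $T_{n,p}$. The weight is also invariant under $i\leftrightarrow j$, under $k\leftrightarrow l$, and under exchange of the two pairs. With $a_{ik}=\boldsymbol\xi_i^{\rm T}\boldsymbol\xi_k$, expanding the square gives the form used by Li and Chen (2012):
$$
T_{n,p}=\sum_{(i,j,k,l)}^*\hat f_{ijkl}\,(a_{ik}^2-2a_{ik}a_{il}+a_{ik}a_{jl}).
$$
Fix $i\ne k$, with $Y_i=r$ and $Y_k=s$. The number of contributing pairs $(j,l)$ is $(N_r-2)(N_r-3)$ if $r=s$, and $(N_r-1)(N_s-1)$ otherwise. In both cases their weights sum to $(n-1)^2w_{ik}$. Since $a_{ik}^2=\langle\mathbf V_i,\mathbf V_k\rangle$, the first term contributes exactly $(n-1)^2M(\mathbf V)$.

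Next, write $a_{ik}a_{il}=\boldsymbol\xi_k^{\rm T}\boldsymbol\Sigma_r\boldsymbol\xi_l+\boldsymbol\xi_k^{\rm T}\mathbf U_i\boldsymbol\xi_l$, a sum of two orthogonal terms. The remainder then consists of three weighted sums, whose kernels depend on $m$ observations as follows.

| Kernel | $m$ | Second moment |
|---|---|---|
| $\boldsymbol\xi_k^{\rm T}\boldsymbol\Sigma_r\boldsymbol\xi_l$ | 2 | $\operatorname{tr}\{(\boldsymbol\Sigma_r\boldsymbol\Sigma_s)^2\}=o(\tau^2)$ |
| $\boldsymbol\xi_k^{\rm T}\mathbf U_i\boldsymbol\xi_l$ | 3 | at most $E(a_{ik}a_{il})^2=E(\boldsymbol\xi_i^{\rm T}\boldsymbol\Sigma_s\boldsymbol\xi_i)^2=O(\tau^2)$, by (S.1) |
| $a_{ik}a_{jl}$ | 4 | $\operatorname{tr}^2(\boldsymbol\Sigma_r\boldsymbol\Sigma_s)=O(\tau^2)$ |

Each kernel has mean zero in any one of its $m$ observations when the others are held fixed. Two summands of the same sum are therefore orthogonal unless they depend on the same $m$ observations, which happens for $O(n^{8-m})$ pairs of quadruples. By the Cauchy–Schwarz inequality, the remainder has conditional second moment
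$$
o(n^6\tau^2)+O(n^5\tau^2)+O(n^4\tau^2)=o(n^6\tau^2),
$$
uniformly over the labels considered. ∎

### S5. Proof of Theorem 3.1

Take $\mathbf V_i=\boldsymbol\xi_i\boldsymbol\xi_i^{\rm T}$. Lemma 3.1(b) and (2.1) give $\kappa\asymp\tau^2$, so Lemma 3.1(a) gives (2.3). Substituting Lemma 3.1(b) and (3.1) into $v_n$ yields
$$
n^4v_n=\delta_{n,p}+o(n^6\tau^2).
$$
By (2.4), $n^6\tau^2=O(n^4v_n)$, and hence $\delta_{n,p}/(n^4v_n)\to1$. By Lemma 3.1(c), the ratio in the theorem equals $\{1+o(1)\}S/\sqrt{v_n}+o_P(1)$. Lemma 2.2 completes the proof. ∎

### S6. Proof of Remark 1

When $\mathbf V_i=\mathbf X_i$, the polynomials in Step 2 of Section S2 are multilinear. The induction in Section S1 stays within that class, with $B_k=0$, and uses only the uniform integrability of the $x_k^2$. A fixed fourth moment ensures this, so Theorem 2.1 holds even if the law of $Z$ varies with $n$.

For Theorem 3.1, take $R=2$, $p_1=p_2=1/2$, $\boldsymbol\Gamma_1=\mathbf I_p$ and $\boldsymbol\Gamma_2=\operatorname{diag}(0,1,\dots,1)$, with $p\to\infty$ and $p^2=o(n)$. Let $Z$ be symmetric, with
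$$
Z^2=1+\frac{nJ-1}{\sqrt{n-1}},\qquad J\sim\text{Bernoulli}(1/n).
$$
Then Conditions 1 and 3 hold, $\Delta=-1$ and $\delta_{n,p}\sim n^7/2$. Lemma 3.1 remains valid, because its bounds depend on the law of $Z$ only through $\Delta$. The quadratic part of (2.2) is $O_P(np)=o_P(n^{3/2})$, and the linear part is $2N_2\sum_{i:Y_i=1}(Z_{i1}^2-1)$. The ratio in Theorem 3.1 therefore converges in distribution to $\sqrt2(\Pi-1/2)$, where $\Pi$ is Poisson with mean $1/2$. ∎

## References

Azuma, K. (1967). Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal 19*, 357–367.

Bai, Z. and H. Saranadasa (1996). Effect of high dimension: by an example of a two sample problem. *Statistica Sinica 6*, 311–329.

Billingsley, P. (1968). *Convergence of Probability Measures*. New York: Wiley.

Caravenna, F., R. Sun, and N. Zygouras (2017). Polynomial chaos and scaling limits of disordered systems. *Journal of the European Mathematical Society 19*, 1–65.

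Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Annals of Probability 34*, 2061–2076.

Chen, S. X. and Y. L. Qin (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Annals of Statistics 38*, 808–835.

Guo, W., X. Song, and H. Cui (2024). Homogeneity tests for high-dimensional mean vectors and covariance matrices. *Statistica Sinica 34*, 1997–2014.

Hu, J., Z. Bai, C. Wang, and W. Wang (2017). On testing the equality of high dimensional mean vectors with unequal covariance matrices. *Annals of the Institute of Statistical Mathematics 69*, 365–387.

Huang, K. H., X. Liu, A. B. Duncan, and A. Gandy (2023). A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. arXiv:2302.05686.

Li, J. and S. X. Chen (2012). Two sample tests for high-dimensional covariance matrices. *Annals of Statistics 40*, 908–940.

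Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift 15*, 211–225.

Rotar, V. I. (1979). Limit theorems for polylinear forms. *Journal of Multivariate Analysis 9*, 511–530.

Wang, P. (2026a). An F-type normal-reference calibration for high-dimensional covariance testing. arXiv:2610.30497.

Wang, P. (2026b). Two-sample Behrens–Fisher problems for high-dimensional data: noncentral normal-reference inference. arXiv:2611.14598.

Wang, R. and W. Xu (2022). An approximate randomization test for high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. arXiv:2108.01860.

Xu, M., D. Zhang, and W. B. Wu (2014). $L^2$ asymptotics for high-dimensional data. arXiv:1405.7244.

Zhang, C., Z. Bai, J. Hu, and C. Wang (2018). Multi-sample test for high-dimensional covariance matrices. *Communications in Statistics – Theory and Methods 47*, 3161–3177.

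Zhang, J.-T., J. Wang, and T. Zhu (2022). Two-sample test for high-dimensional covariance matrices: a normal-reference approach. arXiv:2212.12338.
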